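# Tight Worst-Case Bounds on the Information Gain Lost to Prediction Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that should gather information about a target with $n$ values is often trained on a prediction reward instead. Satsangi et al. (2020) bound the gap between the two objectives by about $\log n$ nats. This paper determines how far such a guarantee can be improved by designing the reward. We consider finite POMDPs with $A$ actions and horizon $T$, and an agent that exactly maximizes a reward table with $K$ predictions, with ties broken unfavourably.

Every fixed table can lose $\log n-\log\log K-O(1)$ nats of information gain. However, a table with heavy-tailed entries, drawn once and independently of the POMDP, has an expected loss bounded independently of $n$. In the worst case over $n$, the best achievable expected loss is

$$\log\Big(1+\frac{T\log A}{\log K}\Big),$$

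both up to an absolute constant factor and up to an absolute additive constant. These lower bounds hold even if the target never changes. If actions may influence the target, the formula is asymptotically exact as $K\to\infty$ with $T\log A/\log K$ tending to a positive constant.

## 1 Introduction

In active perception, an agent chooses its actions so as to become less uncertain about an unknown variable $y$. For example, it may choose which camera to read in order to locate a person, or which part of an image to inspect in order to classify it. The natural objective is information gain, but evaluating it requires the agent's belief.

A prediction reward avoids this computation. The agent picks one of $K$ predictions and is paid an amount that depends only on the prediction and on $y$. Satsangi, Lim, Whiteson, Oliehoek and White [12] justify this practice by viewing predictions as tangents to the negative entropy. For the 0-1 reward on $n$ values, they bound the gap by $\log(e+n-1)-1$, and they propose adding predictions to reduce it.

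Unfortunately, this bound is within one nat of the trivial bound $\log n$. Adding tangents helps only slowly. It amounts to covering the simplex in Kullback–Leibler (KL) divergence, and the covers that achieve constant error [3, 15] have size exponential in $n$.

In this paper we study the information gain lost by the *policy* that the reward selects. Throughout, the POMDP is finite, the agent optimizes exactly, and ties are broken unfavourably. For a fixed table, this change of viewpoint brings little: two sensors suffice to force a loss of $\log n-\log\log K-O(1)$.

We then show that drawing the table at random removes the dependence on $n$. The table is drawn once, independently of the POMDP, and is an ordinary prediction reward from then on. Its entries are unbounded and follow the stable law that Clifford and Cosma [2] use to sketch entropy. The agent knows the table and can steer towards beliefs that the table happens to overvalue. We show that this costs about $\log(1+T\log A/\log K)$ nats in expectation, whatever the numbers of states, observations and target values.

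Finally, we prove that no distribution over tables does better in the worst case over $n$. Two constructions with an unchanging target match the bound up to an additive constant and up to a constant factor. The first of them defeats even a table designed with full knowledge of the POMDP. A third construction, in which actions influence the target, matches the bound asymptotically when $K\to\infty$ and $T\log A$ is proportional to $\log K$.

## 2 Problem Setting

The environment is a finite POMDP $\mathcal M$ with $A\ge2$ actions and horizon $T\ge1$. The target $y\in[n]=\{1,\dots,n\}$ is a function of the state. We call $\mathcal M$ *static* if the target never changes. The action-observation history $h^t$ determines a belief $\mathbf b^t$ over the current target. A policy $\pi$ maps histories to actions. Its one-step information gains add up to

$$\mathrm{IG}(\pi)=H(\mathbf b^0)-\mathbb E_\pi H(\mathbf b^T),$$

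where $H$ is Shannon entropy. Logarithms are natural unless a base is shown.

A prediction reward with $K\ge2$ predictions is a table $R=(\mathbf r_1,\dots,\mathbf r_K)$ with $\mathbf r_j\in\mathbb R^n$. Prediction $j$ earns $\mathbf r_j(y)$. As in [12], predictions do not affect the state and rewards are not part of the history. Define

$$\rho_R(\mathbf b)=\max_{j\le K}\langle\mathbf b,\mathbf r_j\rangle,\qquad V_R(\pi)=\mathbb E_\pi\,\rho_R(\mathbf b^T).$$

Rewards paid at every step are treated in Section 3.6. The loss of $R$ is

$$\mathrm{Loss}(R,\mathcal M)=\max_\pi \mathrm{IG}(\pi)-\min_{\pi\in\arg\max V_R}\mathrm{IG}(\pi).$$

Ties cannot be broken in the designer's favour, since the zero table would then have no loss. Our object of study is

$$L_n=\inf_{\mathcal D}\ \sup_{\mathcal M}\ \mathbb E_{R\sim\mathcal D}\,\mathrm{Loss}(R,\mathcal M),\qquad L=\sup_n L_n .$$

Here $\mathcal D$ ranges over distributions on $n\times K$ tables, and $\mathcal M$ over POMDPs with the given $n$, $A$ and $T$.

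**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $n$, $K$ | numbers of target values and of predictions |
| $N=A^T$ | number of action sequences |
| $\tau$ | $\log N/\log K$ |
| $\ell$ | $\log(1+\tau)$ |
| $L$ | optimal expected loss, in the worst case over $n$ |

All our lower bounds use *menus*. A menu is a list of at most $N$ options, each a joint distribution of the target and one observation. We turn it into a POMDP whose state records the actions taken so far. Nothing is observed until step $T$, when the option indexed by the action sequence is executed. Options are repeated if there are fewer than $N$. If all options are sensors applied to a common prior, the POMDP can be taken to be static. We also use the standard averaging argument: if a random menu gives every fixed table an expected loss of at least $x$, then $L_n\ge x$.

## 3 The Information Lost to a Prediction Reward

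In this section we first construct the random table and bound its loss. We then prove three lower bounds, combine the results and discuss their consequences.

**Informal Theorem Statement:** In the worst case over $n$, the best random table with $K$ predictions loses $\ell$ nats in expectation, up to a constant factor and up to an additive constant. When $K$ is large, $\tau$ is fixed and actions may influence the target, it loses $\ell+o(1)$ nats.

### 3.1 A Random Prediction Reward

Let $U$ be uniform on $(0,\pi)$, let $\mathcal E$ be an independent standard exponential variable, and set

$$X=\log\frac{\mathcal E}{g(U)},\qquad g(u)=\frac{u}{\sin u}\,e^{1-u\cot u}.$$

Then $X+1$ has the maximally skewed 1-stable law of [2, Table 1]. A *stable table* has independent entries distributed as $X$. We use two known properties.

**Property 1** ([2, Lemma 2.2]). If $\mathbf r$ has independent entries distributed as $X$, then for every probability vector $\mathbf b$, the variable $\langle\mathbf b,\mathbf r\rangle+H(\mathbf b)$ is distributed as $X$.

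**Property 2.** As for every 1-stable law, $\Pr(X\le -s)=O(1/s)$ as $s\to\infty$.

The tail of $e^X$ is

$$S(v)=\Pr(e^X>v)=\frac1\pi\int_0^\pi e^{-vg(u)}\,du,\qquad v\ge0 .$$

It decreases continuously from 1 to 0, so we can define $q_K>0$ by $S(q_K)=1/K$.

**Lemma 1.** *Let $X_1,X_2,\dots$ be independent copies of $X$.*

1. *$S(v+s)\le e^{-s}S(v)$ for all $v,s\ge0$.*
2. *$q_K/\log K\to1$ as $K\to\infty$.*
3. *There is an absolute constant $C_0$ such that $\mathbb E\max_{j\le K}X_j\ge\log q_K-C_0/q_K$ for all $K\ge2$.*

*Proof.* On $(0,\pi)$ we have $\sin u\le u$ and $u\cot u\le1$, so $g\ge1$. This gives part 1. Since $g(u)\to1$ as $u\to0$, for each $\delta>0$ there is $c_\delta>0$ with $c_\delta e^{-(1+\delta)v}\le S(v)\le e^{-v}$. This gives part 2.

For part 3, write $q=q_K$ and $F=1-S$. Then

$$\log q-\mathbb E\max_jX_j\le\mathbb E\big(\log q-\max_jX_j\big)_+=\int_0^qF(v)^K\,\frac{dv}v .$$

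For $v\le q$, part 1 gives $S(v)\ge e^{q-v}/K$, and hence $F(v)\le\exp(-e^{q-v}/K)$. The interval $[q/2,q]$ therefore contributes at most $\frac2q\int_0^\infty\exp(-e^s)\,ds\le1/q$.

By Property 2, $C'=\int_0^1F(v)^2\,dv/v$ is finite. Writing $F^K=F^2F^{K-2}$, we see that the interval $(0,q/2]$ contributes at most

$$(C'+q)\exp\big(-(1-2/K)e^{q/2}\big).$$

Multiplied by $q$, this is finite for each $K\ge2$ and tends to 0 as $K\to\infty$. It is therefore $O(1/q)$ uniformly in $K$. ∎

The difficulty in using Property 1 is that the agent's policy, and thus its belief, depends on the table. A union bound over policies would bring in the number of observations. We sum over histories instead.

**Theorem 2.** *Let $\mathcal M$ be a finite POMDP with $A$ actions and horizon $T$. Let $R$ be a stable table with $K\ge2$ predictions, drawn independently of $\mathcal M$. Then*

$$\mathbb E\,\mathrm{Loss}(R,\mathcal M)\le\log\Big(1+\frac{1+T\log A}{q_K}\Big)+\frac{C_0}{q_K}.$$

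*Proof.* For a history $h$ of length $T$, let $p(h)$ be the probability of its observations when its actions are played as a fixed sequence. Discard the histories with $p(h)=0$. Then $\sum_hp(h)=N$, and every policy produces $h$ with probability either $p(h)$ or 0.

The belief $\mathbf b_h$ at $h$ depends on neither the policy nor $R$. By Property 1, for each fixed $h$ the variable

$$\xi(h)=\rho_R(\mathbf b_h)+H(\mathbf b_h)$$

is distributed as $\max_{j\le K}X_j$. In particular it is integrable.

Let $\pi^*$ be a fixed maximizer of $\mathrm{IG}$, and let $\hat\pi$ be a maximizer of $V_R$ with the least information gain. Every policy satisfies $V_R(\pi)=\mathrm{IG}(\pi)-H(\mathbf b^0)+\mathbb E_\pi\xi$. Since $V_R(\hat\pi)\ge V_R(\pi^*)$,

$$\mathrm{Loss}(R,\mathcal M)\le\mathbb E_{\hat\pi}\xi-\mathbb E_{\pi^*}\xi. \tag{1}$$

The policy $\pi^*$ does not depend on $R$. By Lemma 1, the mean of $\mathbb E_{\pi^*}\xi$ is therefore at least $\log q_K-C_0/q_K$.

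For the first term, draw $R$ and then draw a history $\hat h$ from $\hat\pi$. For $s\ge0$ and $v=q_K+\log N+s$,

$$\Pr\big(e^{\xi(\hat h)}>v\big)\le\sum_hp(h)\Pr\big(e^{\xi(h)}>v\big)\le NK\,S(v)\le e^{-s}.$$

Thus $\mathbb E\,e^{\xi(\hat h)}\le q_K+\log N+1$. Jensen's inequality gives $\mathbb E\,\xi(\hat h)\le\log(q_K+\log N+1)$. Substituting both bounds into (1) proves the theorem. ∎

### 3.2 A Menu That Defeats Every Table

Let $y$ be uniform on $[d]$ and let $k=\lceil\log_2K\rceil$. The *list sensor* reports $(Y_1,\dots,Y_k)$. One entry, at a hidden uniform position $\sigma$ independent of $y$, equals $y$. The other entries are independent and uniform on $[d]$. This sensor is very informative, but a table with $K$ predictions can use only one bit of its information.

**Lemma 3.** *The list sensor has information gain at least $\log(d/k)$. Every function $J$ of the list with values in $[K]$ satisfies $I(y;J)\le\log2$.*

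*Proof.* The posterior is supported on at most $k$ values, which gives the first claim. The entries $Y_l$ are independent and uniform, and $\sigma$ is independent of the list. Since $\sigma$ is also independent of $y$,

$$I(y;J)\le I(y;J\mid\sigma)=\frac1k\sum_{l=1}^kI(Y_l;J)\le\frac{H(J)}k\le\log 2 .\qquad∎$$

**Proposition 4.** *For every fixed $n\times K$ table $R$, there is a static menu $\mathcal M$ of two sensors with*

$$\mathrm{Loss}(R,\mathcal M)\ge\log\frac{n}{2\lceil\log_2K\rceil}.$$

*Proof.* Take $d=n$, and let $J$ be an optimal prediction given the list. Offer the list sensor and the sensor that reports only $J$. The second earns as much reward as the first, and Lemma 3 bounds both information gains. ∎

This menu depends on $R$. To remove the dependence, we replace the second sensor by a family that works for all tables at once. We need one more known result.

**Property 3** (strong functional representation lemma [9]). For finite random variables $y$ and $J$, there are a finite random variable $W$ independent of $y$ and maps $f_w$ such that $J=f_W(y)$ and

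$$H(J\mid W)\le I(y;J)+\log_2\big(I(y;J)+1\big)+4,$$

with all quantities in bits. In particular, if $I(y;J)\le\log2$ nats, then $H(J\mid W)\le\log64$ nats.

**Theorem 5.** *For all $n,T\ge1$ and $K,A\ge2$, there is a single static POMDP $\mathcal M$ in which every $n\times K$ table $R$ has*

$$\mathrm{Loss}(R,\mathcal M)\ge\log\Big(1+\frac{\min\{n,\,T\log A\}}{\log K}\Big)-10 .$$

*Proof.* Put $u=\min\{n,\log N\}$. We may assume that $u/\log K>e^{10}-1$, since otherwise the bound is not positive. Let $d=\lfloor u/12\rfloor\ge u/24$, and let $y$ be uniform on $[d]$.

The menu contains the list sensor. For each partition of $[d]$ with entropy at most $\log192$, it also contains the sensor that reports the block containing $y$. The information gain of such a sensor is the entropy of its partition.

*The menu has at most $N$ options.* Number the blocks of a partition $1,2,\dots$ by decreasing size, and let $\nu(i)$ be the number of the block containing $i$. Block $l$ has probability at most $1/l$, so $\frac1d\sum_i\log\nu(i)\le\log192$. The number of partitions in the menu is therefore at most

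$$\sum_{\nu:[d]\to\{1,2,\dots\}}192^{2d}\prod_{i=1}^d\nu(i)^{-2}=\Big(192^2\cdot\frac{\pi^2}6\Big)^d\le e^{12d}-1\le N-1 .$$

*Some partition is reward-optimal.* Fix $R$, and let $J$ be an optimal prediction given the list. The list sensor earns $V=\mathbb E\,\mathbf r_J(y)$. By Lemma 3 and Property 3, there are maps $f_w:[d]\to[K]$ and probabilities $\lambda_w$ with

$$\sum_w\lambda_wH(f_w(y))\le\log64,\qquad\sum_w\lambda_w\,\mathbb E\,\mathbf r_{f_w(y)}(y)=V .$$

Maximize the second sum over probability vectors $\lambda$ that satisfy the first inequality. This linear program has two constraints besides nonnegativity, so it has an optimum supported on at most two maps. Call them $f_0$ and $f_1$, with weights $1-\lambda_1$ and $\lambda_1$.

We next round this mixture coordinate by coordinate. For $s\in\{0,1\}$, let $c_s(i)=-\log\Pr(f_s(y)=f_s(i))\ge0$. Over $\theta\in[0,1]^d$, maximize

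$$\frac1d\sum_i\big[(1-\theta_i)\,\mathbf r_{f_0(i)}(i)+\theta_i\,\mathbf r_{f_1(i)}(i)\big]$$

subject to

$$\frac1d\sum_i\big[(1-\theta_i)c_0(i)+\theta_ic_1(i)\big]\le\log64 .$$

The constant vector $\theta_i=\lambda_1$ is feasible and has value at least $V$. Take an optimal vertex $\theta$. It has at most one fractional coordinate $i_0$.

Consider the sensor that reports a special symbol $*$ when $y=i_0$, and reports $(\theta_y,f_{\theta_y}(y))$ otherwise. On seeing $*$, the agent can make the best prediction for $i_0$. Otherwise it can predict $f_{\theta_y}(y)$. The sensor thus earns at least $V$.

Its output entropy is at most its cross-entropy against any distribution. Use the one that gives mass $\frac13$ to $*$ and mass $\frac13\Pr(f_s(y)=j)$ to $(s,j)$. This bounds the entropy by $\log3+\log64=\log192$, so the sensor's partition is in the menu. Hence the best partition in the menu is reward-optimal.

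*The loss.* Using Lemma 3 and $k\le3\log K$,

$$\mathrm{Loss}(R,\mathcal M)\ge\log\frac d{192k}\ge\log\frac u{\log K}-\log13824 .$$

Since $\log13824<9.6$ and $u/\log K>e^{10}-1$, the claim follows. ∎

### 3.3 Few Options

Theorem 5 says nothing when $\tau$ is small. In that regime we use the following lemma. It shows that a maximum of few affine functions cannot reliably penalize a small amount of noise.

**Lemma 6.** *Let $G=\max_{j\le m}G_j$ for affine functions $G_j$ on $\mathbb R^n$, and let $0<\Delta\le1$. Let $x$ be uniform on $\{0,1\}^n$. Let $x'$ have independent coordinates, each equal to $\frac12$ with probability $\Delta/2$ and otherwise a fair bit. If $\Pr(G(x)\ge v)\ge\frac12$, then*

$$\Pr(G(x')\ge v)\ge m^{-2\Delta}/64 .$$

*Proof.* Let $B\subseteq[n]$ contain each index independently with probability $\Delta$, and let $\tilde x$ be an independent copy of $x$. We can realize $x'$ as $x$ outside $B$ and as $(x+\tilde x)/2$ on $B$. Write $P$ for the law of $(B,x,\tilde x_B)$, which determines $x'$.

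Partition $\{x\in\{0,1\}^n:G(x)\ge v\}$ into at most $m$ nonempty cells $C_j\subseteq\{G_j\ge v\}$. Put $p_j=2^{-n}|C_j|$ and $\eta=\sum_jp_j\ge\frac12$. Define a second law $Q$ of $(B,x,\tilde x_B)$ as follows. Choose cell $j$ with probability $p_j/\eta$, draw $x$ and $\tilde x$ independently and uniformly from $C_j$, and draw $B$ as before.

Under $Q$, condition on $j$ and $B$. Let $x''$ be defined like $x'$ with $x$ and $\tilde x$ exchanged. Then $x'$ and $x''$ have the same law, and $x'+x''=x+\tilde x$. Thus $G_j(x')+G_j(x'')\ge2v$, which gives

$$Q(G(x')\ge v)\ge\tfrac12 .$$

Next we bound the divergence. For $\tilde x$ uniform on $C_j$ and a fixed $B$, the chain rule gives $H(\tilde x_B)\ge\sum_{i\in B}H(\tilde x_i\mid\tilde x_1,\dots,\tilde x_{i-1})$. Averaging over $B$,

$$\mathbb E_B\big[|B|\log2-H(\tilde x_B)\big]\le\Delta\big(n\log2-\log|C_j|\big)=\Delta\log(1/p_j).$$

The chain rule for divergence and Jensen's inequality now give

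$$D(Q\|P)\le\log\frac1\eta+\Delta\sum_j\frac{p_j}\eta\log\frac1{p_j}\le\log\frac1\eta+\Delta\log\frac m\eta\le\log4+\Delta\log m .$$

Let $p=P(G(x')\ge v)$. By data processing, $D(Q\|P)\ge\frac12\log(1/p)-\log2$. Combining the two bounds proves the lemma. ∎

**Theorem 7.** *For all $K,A\ge2$, $T\ge1$ and all sufficiently large $n$, we have $L_n\ge\min\{1,\tau\}/7200$. This holds even if only static POMDPs are allowed.*

*Proof.* Let $y$ be uniform on $[n]$. A vector $x\in[0,1]^n$ defines a binary sensor that reports 1 with probability $x_y$. Under a fixed table, this sensor earns

$$G(x)=\frac1n\max_{j,j'}\big(\langle x,\mathbf r_j\rangle+\langle\mathbf 1-x,\mathbf r_{j'}\rangle\big),$$

which is a maximum of $K^2$ affine functions. Its information gain is $H_2(\frac1n\sum_ix_i)-\frac1n\sum_iH_2(x_i)$, where $H_2$ is binary entropy.

Put $\Delta=\min\{1,\tau/4\}$. The random menu has one *good* sensor distributed as $x$ in Lemma 6 and $N-1$ *bad* sensors distributed as $x'$, all drawn independently.

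Let $v$ be a median of $G(x)$. The good sensor earns at most $v$ with probability at least $\frac12$. By Lemma 6, each bad sensor earns at least $v$ with probability at least $K^{-4\Delta}/64\ge1/(64N)$. Since $N-1\ge N/2$, some bad sensor is reward-optimal with probability at least $\frac12(1-e^{-1/128})>\frac1{300}$.

As $n\to\infty$, the good sensor's information gain tends in probability to $\log2$, and each bad sensor's tends to $(1-\Delta/2)\log2$. These limits do not involve the table. For large $n$, all bad sensors therefore trail the good one by at least $\Delta/3$, except with probability at most $\frac1{600}$. The expected loss is then at least $\Delta/1800\ge\min\{1,\tau\}/7200$. ∎

### 3.4 The Exact Constant

To match Theorem 2 exactly, we compare two Dirichlet beliefs. The next lemma is a version of Cramér's tilting argument that is uniform in the dimension and in the direction. All Gamma variables have unit scale.

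**Lemma 8.** *Fix $\alpha>0$ and $0<\Delta<s$. Let $x,\tilde x\in\mathbb R^n$ have independent Gamma coordinates with shapes $\alpha$ and $\beta=\Delta\alpha$ respectively. There is $c_1=c_1(\alpha,\Delta,s)>0$ such that, for all $n$ and all $w\in\mathbb R^n$,*

$$\Pr(\langle w,\tilde x\rangle\ge0)\ge c_1\Pr(\langle w,x\rangle\ge0)^s .$$

*Proof.* We start with a moment bound. Let $\gamma_i$ be independent Gamma variables of shape $\beta$. Let $Z$ be any linear combination of the variables $\gamma_i-\beta$, and let $\sigma^2$ be its variance. Each $\gamma_i$ has variance $\beta$ and fourth cumulant $6\beta$, so $\mathbb EZ^4\le\kappa\sigma^4$ with $\kappa=3+6/\beta$.

If $\sigma>0$, the Hölder and Cauchy–Schwarz inequalities give

$$\sigma/\sqrt\kappa\le\mathbb E|Z|=2\,\mathbb EZ_+\le2\sigma\Pr(Z>0)^{1/2}.$$

Hence $\Pr(Z>0)\ge1/(4\kappa)$. Together with Chebyshev's inequality, this yields

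$$\Pr\big(0\le Z\le\sqrt{8\kappa}\,\sigma\big)\ge\frac1{8\kappa}, \tag{2}$$

which is also true when $\sigma=0$.

If $\sum_iw_i\ge0$, the lemma follows from (2). If $\sum_iw_i<0$ and no $w_i$ is positive, its right side is zero. In the remaining case, the function $\sum_iw_i/(1-\lambda w_i)$ is negative at $\lambda=0$ and tends to $+\infty$ as $\lambda\uparrow1/\max_iw_i$. It therefore has a root in between, and we rescale $w$ so that the root is $\lambda=1$.

Put $m_i=1/(1-w_i)>0$. Then $w_im_i=m_i-1$ and $\sum_i(m_i-1)=0$. With $\phi(m)=m-1-\log m\ge0$, Markov's inequality gives

$$\Pr(\langle w,x\rangle\ge0)\le\mathbb E\,e^{\langle w,x\rangle}=\prod_im_i^\alpha=\exp\Big(-\alpha\sum_i\phi(m_i)\Big).$$

Let $\delta=s/\Delta-1>0$, so that $(1+\delta)\beta=s\alpha$. It suffices to show that

$$\Pr(\langle w,\tilde x\rangle\ge0)\ge c_1\exp\Big(-(1+\delta)\beta\sum_i\phi(m_i)\Big). \tag{3}$$

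We write $\langle w,\tilde x\rangle=\sum_iw_i(\tilde x_i-\beta m_i)$ and split this sum according to the size of $m_i$.

*Large coordinates.* As $m\to\infty$, both $-\log\Pr(\gamma_1\ge\beta m)$ and $\beta\phi(m)$ are asymptotic to $\beta m$. Choose $M=M(\beta,\delta)>1$ such that

$$\Pr(\gamma_1\ge\beta m)\ge e^{-(1+\delta)\beta\phi(m)}\quad\text{for all }m>M .$$

If $m_i>M$, then $w_i>0$. The $i$th term is therefore nonnegative with probability at least $e^{-(1+\delta)\beta\phi(m_i)}$.

*Small coordinates.* Let $Z$ be the sum of the terms with $m_i\le M$, and let $\Phi=\beta\sum_{m_i\le M}\phi(m_i)$. Let $P$ be the law of these coordinates, and let $Q$ be the law under which $\tilde x_i=m_i\gamma_i$. Then

$$\frac{dP}{dQ}=\prod_{m_i\le M}m_i^\beta e^{-w_i\tilde x_i}=e^{-\Phi-Z}.$$

Under $Q$ we have $Z=\sum_{m_i\le M}(m_i-1)(\gamma_i-\beta)$. Since $\phi(1)=\phi'(1)=0$ and $\phi''\ge M^{-2}$ on $(0,M]$, we have $(m_i-1)^2\le2M^2\phi(m_i)$. The variance of $Z$ under $Q$ is thus at most $2M^2\Phi$. By (2),

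$$P(Z\ge0)\ge\frac1{8\kappa}\exp\big(-\Phi-4M\sqrt{\kappa\Phi}\big)\ge\frac{e^{-4\kappa M^2/\delta}}{8\kappa}\,e^{-(1+\delta)\Phi}.$$

The coordinates are independent, so multiplying these bounds gives (3). ∎

**Theorem 9.** *Suppose that actions may influence the target. If $K\to\infty$ and $\tau\to\tau_0\in(0,\infty)$, then $\liminf L\ge\log(1+\tau_0)$.*

*Proof.* Fix $0<\Delta<s<\tau_0$, $\alpha>0$ and $\eta\in(0,1)$. Take independent $x$ and $\tilde x$ as in Lemma 8, and set

$$\mathbf b=\frac{x}{\|x\|_1},\qquad\mathbf b'=\frac{x+\tilde x}{\|x+\tilde x\|_1}.$$

Each option of the menu draws the target from a specified distribution and reveals nothing. For the one good option, this distribution is a copy of $\mathbf b$. For the $N-1$ bad options, the distributions are copies of $\mathbf b'$. All $N$ copies are independent.

Fix a table $R$. Choose $v$ such that $\Pr(\rho_R(\mathbf b)\ge v)\ge\eta$ and $\Pr(\rho_R(\mathbf b)>v)\le\eta$, and put $w^j=\mathbf r_j-v\mathbf 1$. Partition $\{x:\rho_R(\mathbf b)\ge v\}$ into cells $C_j\subseteq\{x:\langle w^j,x\rangle\ge0\}$, with probabilities $p_j$.

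If $x\in C_j$ and $\langle w^j,\tilde x\rangle\ge0$, then $\rho_R(\mathbf b')\ge v$. By Lemma 8 and convexity,

$$\Pr(\rho_R(\mathbf b')\ge v)\ge c_1\sum_{j=1}^Kp_j^{1+s}\ge c_1\eta^{1+s}K^{-s}.$$

Because $s<\tau_0$, we have $(N-1)K^{-s}\to\infty$. So some bad option is reward-optimal with probability at least $1-\eta-o(1)$, uniformly in $n$ and $R$.

It remains to compare entropies. We have $\mathbb E[x_i\log x_i]=\alpha\psi(1+\alpha)$, where $\psi$ is the digamma function. By the law of large numbers, as $n\to\infty$,

$$H(\mathbf b)-\log n=\log\frac{\|x\|_1}n-\frac{\sum_ix_i\log x_i}{\|x\|_1}\ \longrightarrow\ \log\alpha-\psi(1+\alpha).$$

The same holds for $\mathbf b'$ with $(1+\Delta)\alpha$ in place of $\alpha$. For each $K$ and $N$, the entropy of every bad option minus that of the good option thus tends in probability to

$$\Gamma=\log(1+\Delta)-\psi\big(1+(1+\Delta)\alpha\big)+\psi(1+\alpha).$$

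This convergence does not involve $R$. Taking $n$ large for each $K$ and $N$ gives $\liminf L\ge(1-\eta)\Gamma$. Finally, let $\alpha\to0$, $\eta\to0$ and $\Delta\to\tau_0$. ∎

### 3.5 Main Theoretical Result

**Theorem 10.** *There are absolute constants $c,C>0$ such that, for all $K,A\ge2$ and $T\ge1$, the optimal expected loss $L$ and $\ell=\log(1+T\log A/\log K)$ satisfy*

$$c\,\ell\le L\le C\,\ell\qquad\text{and}\qquad|L-\ell|\le C .$$

*Both statements also hold when only static POMDPs are allowed. For general POMDPs, if $K\to\infty$ and $T\log A/\log K\to\tau_0\in(0,\infty)$, then*

$$L\to\log(1+\tau_0).$$

*The stable table achieves all the upper bounds.*

*Proof.* By Lemma 1, $q_K/\log K$ is bounded below by a positive constant for $K\ge2$. Since $N\ge2$, Theorem 2 gives

$$L\le\log(1+C_1\tau)+C_1/\log K$$

for an absolute constant $C_1\ge1$. The first term is at most $\min\{C_1\ell,\ \ell+\log C_1\}$. For the second term, $1/\log K\le\min\{1,\tau\}/\log2$ and $\min\{1,\tau\}\le\ell/\log2$. This proves both upper bounds.

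Theorem 5 gives $L\ge\ell-10$, which is at least $\ell/2$ when $\ell\ge20$. When $\ell<20$, we have $\min\{1,\tau\}\ge\ell/20$, and Theorem 7 applies. The limit follows from Theorem 2, Lemma 1 and Theorem 9. ∎

We can also account for a given number of target values. Here we use a simple observation: if $-H-\rho_R$ takes values in an interval of length $\epsilon$, then $R$ loses at most $\epsilon$ in every POMDP.

**Corollary 11.** *For all $n,T\ge1$ and $K,A\ge2$, up to an absolute additive constant,*

$$L_n=\log\Big(1+\frac{\min\{n,\,T\log A\}}{\log K}\Big).$$

*Proof.* By Theorems 5 and 10, it is enough to find a table with loss at most $\log(1+n/\log K)+\log3$. We use a standard grid.

Put $k=1+\lfloor\log_4K\rfloor$, and split $[n]$ into $k$ groups, possibly empty, of size at most $s=\lceil n/k\rceil$. There are $\binom{2k-1}{k-1}\le4^{k-1}\le K$ vectors $(m_1,\dots,m_k)$ of positive integers with sum $2k$. For each one, include the prediction that pays $\log(m_l/(2ks))$ on group $l$.

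The exponentials of these payments sum to at most 1 over $[n]$, so $-H-\rho_R\ge0$. For any $\mathbf b$, some vector has $m_l\ge k\,\mathbf b(\text{group }l)$ for all $l$. Hence $-H(\mathbf b)-\rho_R(\mathbf b)\le\log(2s)$, and $2s\le3(1+n/\log K)$. ∎

### 3.6 Consequences of the Theory

**Improving on the 0-1 reward.** Take $K=n$, as in [12]. By Proposition 4, no fixed table improves the guarantee $\log(e+n-1)-1$ by more than $\log\log n+O(1)$. For fixed $A$ and $T$, a stable table of the same size has expected loss $O(1/\log n)$. The guarantee then improves with the number of classes.

**The number of predictions needed.** Fix $\epsilon>0$ and allow general POMDPs. Since $L$ is nonincreasing in $K$, Theorem 10 shows that the least $K$ with $L\le\epsilon$ satisfies

$$\log K=(1+o(1))\,\frac{T\log A}{e^\epsilon-1}\qquad\text{as }T\log A\to\infty .$$

**Small loss with few outputs.** These predictions need not be listed one by one. Draw $m\ge T\log A$ independent stable tables with three predictions each. Let the agent make one prediction per table, and pay it the average. The expected loss is then $O(\sqrt{T\log A/m})$.

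To see this, note that $\xi(h)$ in (1) is now the mean of $m$ independent copies of $\zeta=\max(X_1,X_2,X_3)$. Let $\mu=\mathbb E\zeta$. The left tail of $\zeta$ is $O(s^{-3})$ and its right tail is at most $3\exp(-e^s)$. The inequality $e^u\le1+u+\frac12u^2e^{u_+}$ therefore gives $\mathbb E\,e^{\lambda(\zeta-\mu)}\le e^{C_2\lambda^2}$ for $0\le\lambda\le1$, with $C_2$ absolute. Summing over histories as in Theorem 2,

$$\mathbb E\,e^{\lambda m(\xi(\hat h)-\mu)}\le Ne^{C_2m\lambda^2}.$$

By Jensen's inequality, the expected loss is at most $\log N/(\lambda m)+C_2\lambda$. Take $\lambda=\sqrt{\log N/m}$.

**Rewards at every step.** The authors of [12] advocate paying the agent throughout the episode. Suppose that both $\mathrm{IG}$ and $V_R$ average over $\mathbf b^1,\dots,\mathbf b^T$ in place of using $\mathbf b^T$. Theorem 2 is unchanged, because its proof applies to each step $t$ with $A^t\le N$.

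For the lower bound, execute a menu at step $\lceil T/2\rceil$ and then freeze the state, with no further observations. At least half of the steps carry that menu's loss, and halving $T$ reduces $\ell$ by at most a factor of two. The optimal expected loss is therefore still $\Theta(\ell)$.

## 4 Related Work

Belief-dependent rewards and their piecewise linear approximation were introduced by Araya-López et al. [1]. Spaan et al. [14] add prediction actions to a POMDP, and Satsangi et al. [13] prove the two formulations equivalent. Lauri and Oliehoek [8] extend prediction rewards to decentralized teams and bound the cost of decentralization. The sharp relations between entropy and 0-1 error are classical [4].

To our knowledge, earlier guarantees for replacing entropy by a prediction reward all rest on approximation at every belief. The tangent at $\mathbf q$ has error $D(\mathbf b\|\mathbf q)$, so such approximation is the divergence covering problem studied by Tang [15]. Compton et al. [3] recently sharpened the upper bounds for that problem. Proposition 4 shows that no fixed table, whether or not it comes from a cover, attains constant loss with $e^{o(n)}$ predictions. Theorem 2 attains constant expected loss with $A^{T}$ predictions for every $n$. It improves on the covering route when $n$ is much larger than $T\log A$.

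Stable random projections are due to Indyk [5]. Li [10] introduced skewed projections and also studied an estimator based on their extreme value. Property 1 is due to Clifford and Cosma [2]. These works estimate a statistic of one fixed vector and may decode the sketch in any way. In our setting, the agent's choice of prediction forces the decoder to be a maximum, and the agent chooses its policy after seeing the table.

Several proof steps also have precedents. Counting action sequences is related to the trajectory trees of Kearns et al. [7]. Replacing a signal by the decision it recommends, as in Proposition 4, is the revelation argument of information design [6]. In Theorem 5, both Property 3 and the reduction to two maps come from Li and El Gamal [9]. Lemma 6 uses a Shearer-type entropy inequality, and its conclusion is similar in spirit to Nazarov's bound on the Gaussian surface area of polytopes (see [11]).

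## 5 Conclusions & Future Work

For finite POMDPs and exact optimization with unfavourable ties, this paper showed that the best random prediction reward loses $\log(1+T\log A/\log K)$ nats in expectation, up to absolute constants and in the worst case over the number of target values. One draw from a stable law achieves this bound, while no fixed table has a guarantee independent of $n$.

Two questions remain. First, the exact constant in Theorem 9 uses actions that influence the target, and it may be smaller for static problems. Second, the stable table has heavy negative tails, and we have not bounded the number of episodes that an agent needs to learn from it.
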